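# Optimal Diagnosis of Abrupt Changes Whose Onset Depends on the Observed Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the detection and isolation of an abrupt change whose onset may be triggered by the signal or timed by an opponent who watches it. The observations come from finitely many known distributions, the log-likelihood ratios have exponential moments near zero, and monitoring continues after false alarms. The mean time between false alarms of each type must be at least $\gamma$. Each probability of false isolation must be at most $\beta$ for every onset that carries at most $\log H$ nats of maximal leakage about the signal and the alarms. We find the minimax delay to first order as $\beta\to0$, uniformly in $\gamma\ge1$ and $1\le H\le\infty$. For $H=1$ it is the maximum of a detection time and an isolation time, and for $H=\gamma$ it is their sum. For $H=\infty$, which corresponds to the worst past trajectory, the isolation time is polynomial in $1/\beta$ instead of logarithmic. With two types of change we compute this polynomial term exactly, and a recursive algorithm attains the minimax delay in every regime.

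**Index Terms**—Change diagnosis, CUSUM, ladder variables, maximal leakage, minimax detection and isolation, signal-dependent change time.

## I. INTRODUCTION

A change diagnosis algorithm must raise an alarm soon after a change and name its type. The minimax theory was founded by Nikiforov [11]–[13] and developed in [7], [14], [18]–[20]. Its central formula for the optimal delay is

$$\max\left\{\frac{\log\gamma}{\rho_d^*},\ \frac{\log\beta^{-1}}{\rho_i^*}\right\},\tag{1}$$

where $\gamma$ is the mean time before a false alarm, $\beta$ is the probability of false isolation, and $\rho_d^*,\rho_i^*$ are Kullback–Leibler numbers. The false isolation constraint was first imposed only for a change at time $t_0=1$. In [12] it was extended to every nonrandom $t_0$, and at the same time the worst past trajectory was removed from the definition of the delay. Warner and Fellouris [19], [20] have since shown how strongly pre-change data can affect isolation, again for nonrandom $t_0$.

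A fault, however, can be provoked by an excursion of the monitored signal, and an attack can be launched when the monitor is already leaning toward a wrong answer. Such change times were modeled by Ritov [16] and Moustakides [10]. In pure detection they lead from Pollak's criterion [15] to Lorden's [8], which costs nothing to first order. To our knowledge, their effect on the optimal *isolation* performance has not been determined.

We show that (1) does not survive this dependence, and we find the formula that replaces it. First, we measure the dependence by one parameter $H$, which runs from independent change times to the worst past trajectory. Second, under the regularity conditions of [12], we prove matching first-order bounds on the delay as $\beta\to0$, with no relation imposed between $\gamma$, $\beta$ and $H$. Third, we study a new characteristic that enters the answer. It is polynomial in $1/\beta$, and we evaluate it exactly for two types of change and up to a constant factor in general.

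Section II gives the model and the criterion. Section III contains the algorithm, the main results (Theorems 1–3 and Corollary 1) and an example. The proofs are in the appendices.

## II. PROBLEM STATEMENT

### A. Model with a Signal-Dependent Change Time

Let $P_0,\dots,P_{K-1}$, $K\ge3$, be known distributions with positive densities $p_l$. The symbols $P_l,E_l$ also refer to an i.i.d. sequence with law $P_l$. Put

$$Z_t(l,j)=\log\frac{p_l(X_t)}{p_j(X_t)},\qquad S_n(l,j)=\sum_{t=1}^nZ_t(l,j),\qquad \rho_{l,j}=E_lZ_1(l,j).$$

The following conditions, those of [12], are assumed throughout: $0<\rho_{l,j}<\infty$ for $l\ne j$, and for $l\ge1$ the moment-generating function of $Z_1(l,j)$ under $P_l$ is finite near zero. For $l\ge1$ let

$$J_l=\{1,\dots,K-1\}\setminus\{l\},\qquad \rho_l=\min_{j\in J_l\cup\{0\}}\rho_{l,j}.$$

A *scheme* observes $X_t$ and then outputs $A_t\in\{0,\dots,K-1\}$, where $A_t=l\ge1$ is an alarm of type $l$. Let $\mathcal F_t=\sigma(X_1,A_1,\dots,X_t,A_t)$. The law of $A_t$ given $\mathcal F_{t-1}$ and $X_t$ is an arbitrary measurable kernel, so private randomization is allowed. Define

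$$N_t=\inf\{s\ge t:A_s\ne0\},\qquad \nu_t=A_{N_t},$$

with $\nu_t=0$ if $N_t=\infty$. The usual pair $(N,\nu)$ of an alarm time and a decision, started afresh after each alarm as in [12], is called a *restart scheme*.

Under $\mathbf P^l_{t_0}$ each new observation is independent of the past, with law $P_0$ before time $t_0$ and $P_l$ from $t_0$ on. Under $\mathbf P_0$ there is no change. Conditional probabilities are defined for every history by integrating the kernels. In particular,

$$u_t(l,j)=\mathbf P^j_{t+1}(\nu_{t+1}=l\mid\mathcal F_t),\qquad j\in J_l,$$

is the probability that a change of type $j$ starting just after time $t$ will be isolated as $l$.

Following [10], an *onset mechanism* is an adapted sequence $\pi_t\ge0$ with $\sum_{t\ge0}\pi_t=1$ almost surely under $\mathbf P_0$. Here $\pi_t$ is the conditional probability that $t_0=t+1$, given the no-change history. For $H\in\{1,2,\dots,\infty\}$, let $\Pi_H$ consist of the mechanisms with

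$$\sum_{t\ge0}\operatorname{ess\,sup}\pi_t\le H.$$

The logarithm of this sum is the maximal leakage [5] from the history to $t_0$. The class $\Pi_1$ consists of the change times independent of the history. The class $\Pi_H$ contains every opponent who chooses the onset online within a fixed window of $H$ steps. It also contains every fault whose hazard rate depends on the history and stays in an interval $[p,Hp]$, $p>0$.

### B. Criterion of Optimality

For $\gamma\ge1$ and $0<\beta<1$, let $\mathcal K(\gamma,\beta,H)$ be the class of schemes such that, for all $l\ge1$ and $j\in J_l$,

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbf P_0(A_t=l)\le\frac1\gamma,\qquad
\sup_{\pi\in\Pi_H}\ \sum_{t\ge0}\mathbf E_0[\pi_tu_t(l,j)]\le\beta.\tag{2}$$

We use two measures of delay:

$$\bar\tau_l=\sup_{t_0}\mathbf E^l_{t_0}(N_{t_0}-t_0+1),\qquad
\bar\tau^*_l=\sup_{t_0}\operatorname{ess\,sup}\mathbf E^l_{t_0}(N_{t_0}-t_0+1\mid\mathcal F_{t_0-1}).$$

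The lower bound will be proved for the smaller one, $\bar\tau_l$, and for all schemes. The upper bound will be proved for $\bar\tau_l^*$, which dominates the mean delay under any onset mechanism, and for a restart scheme.

For restart schemes these definitions relate to the classical ones as follows.

- By the renewal theorem, the first constraint in (2) says that the mean time before a false alarm of type $l$ is at least $\gamma$.
- The quantity $\bar\tau^*_l$ is Lorden's delay. Conditioning on the last restart shows that Pollak's delay, used in [12], lies between $\bar\tau_l$ and $\bar\tau_l^*$.
- For $H=1$, the second constraint bounds averages, over the age of the current run, of the probabilities $\mathbf P^j_{t_0}(\nu=l\mid N\ge t_0)$. It is therefore implied by the constraint of [12].
- For $H=\infty$ and $\mathbf P_0(N<\infty)=1$, the second constraint is equivalent to

$$\sup_{t_0}\operatorname{ess\,sup}\mathbf P^j_{t_0}(\nu=l\mid N\ge t_0,X_1,\dots,X_{t_0-1})\le\beta.\tag{3}$$

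The last equivalence holds because a set of trajectories with positive probability eventually occurs in some run, and the onset can wait for it.

### C. The Isolation Time

Fix $l\ge1$ and a nonnegative vector $q=(q_j)_{j\in J_l}$. A *plan* of length $m$ and level $q$ is a sequence of measurable functions $\psi_i(x_1,\dots,x_i)\in[0,1]$, $1\le i\le m$, such that

$$E_j\Big[\sum_{i>s}\psi_i\ \Big|\ x_1,\dots,x_s\Big]\le q_j\quad\text{for all } j\in J_l,\ 0\le s<m,\ x_1,\dots,x_s.$$

One may think of $\psi_i$ as the probability of announcing $l$ at step $i$. Whatever has been seen, the expected number of future announcements under $P_j$ is at most $q_j$.

The *value* of a plan is $E_l\sum_i\psi_i$. Let $v_m(q)$ be the supremum of the values, and write $v_m(\beta)$ when all $q_j=\beta$. The *isolation time* is

$$T_l=T_l(\beta)=\sup_{m\ge1}\frac{m}{v_m(\beta)}.\tag{4}$$

The number $R_l(\beta)=v_1(\beta)$ is the best power at $P_l$ of a level-$\beta$ test of $\{P_j:j\in J_l\}$ based on *one* observation.

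**Lemma 1:** There are finite constants $C$, $\alpha\in(0,1)$ and $\kappa_m\to1$, independent of $\beta$, such that

$$m/T_l\le v_m(\beta)\le\kappa_m\,m/T_l,\tag{5}$$

$$C^{-1}\beta^{-\alpha}\le 1/R_l(\beta)\le T_l\le\kappa_1/R_l(\beta)\le\kappa_1/\beta.\tag{6}$$

*Proof of Lemma 1:* See Appendix I.

The optimal delay will turn out to be

$$\boxed{\,D_l=a_l+T_l\left(1-e^{-(b_l-a_l)^+/T_l}\right)\,}\tag{7}$$

where

$$a_l=\frac{\log\gamma}{\rho_{l,0}},\qquad b_l=\frac{\log H}{\rho_{l,0}}+\frac{\log\beta^{-1}}{\rho_l}.$$

If $\xi$ is a standard exponential variable, then $D_l=F(a_l,b_l,T_l)$ with

$$F(a,b,T)=E\max\{a,\min(b,a+T\xi)\}.$$

The function $F$ is nondecreasing in each argument and homogeneous of degree one. This representation also gives

$$\max\{a_l,\tfrac12\min(b_l,T_l)\}\le D_l\le a_l+\min(b_l,T_l).\tag{8}$$

By (6) and (8), $D_l$ is at least a constant multiple of $\log\beta^{-1}$. Hence $D_l\to\infty$ as $\beta\to0$, uniformly in $\gamma$ and $H$.

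## III. THE ALGORITHM AND ITS STATISTICAL PROPERTIES

### A. Algorithm

Let $k=\lceil(\min_lD_l)^{1/4}\rceil$, and choose the thresholds

$$h_d=\log\gamma,\qquad h_a=\log H,\qquad h_i=\log\beta^{-1}+k.$$

Starting from zero, compute for $l\ge1$ and $j\in J_l$

$$g_t(l)=\big(g_{t-1}(l)+Z_t(l,0)\big)^+,\tag{9}$$

$$y_t(l,j)=\Big(\min\big\{y_{t-1}(l,j)+Z_t(l,j),\ g_t(l)-h_a\big\}\Big)^+.\tag{10}$$

For $H=\infty$ we have $y_t\equiv0$.

For each $l$, take a plan $\psi^l$ of length $k^2$ and level $\beta$ whose value is at least $k^2/(\eta T_l)$, where $1\le\eta\le2$. By (5), $\eta$ can be taken arbitrarily close to one. Put $c_l=\min\{1-1/k,\ T_l/k^3\}$.

Divide time into periods of $k$ guard steps followed by $k^2$ active steps. A period is *open for $l$* if, for every $j\in J_l$, the sum of $Z_t(l,j)$ over its guard steps is at least $k\rho_l/2$. At the $i$th active step of such a period, toss a coin of type $l$ with probability of heads $c_l\psi^l_i$. Here $\psi_i^l$ is evaluated on the active observations of that period.

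An alarm of type $l$ is raised at time $t$ if

$$g_t(l)\ge h_d\quad\text{and}\quad\Big[\min_{j\in J_l}y_t(l,j)\ge h_i\ \text{ or the coin of type } l \text{ shows heads}\Big].\tag{11}$$

Ties go to the smallest $l$. After an alarm, all statistics and the period counter are restarted.

### B. Discussion

The three quantities in (7) have separate roles. Before time $a_l$ an alarm is ruled out by the false alarm constraint. By time $b_l$ the data have looked like $P_l$ for longer than any onset in $\Pi_H$ can arrange. Indeed, among $H$ no-change observations the longest imitation of $P_l$ has length about $\log H/\rho_{l,0}$, and only evidence collected beyond this length counts. Between $a_l$ and $b_l$, everything seen so far might be such an imitation, with a change of another type about to begin. The scheme can then stop only at the small rate $1/T_l$.

Recursion (10) is related to earlier ones. When $g_t(l)>0$, the difference $g_t(l)-g_t(j)$ used in [12] obeys (10) with $h_a=0$ and without the positive part. Removing the ceiling $g_t(l)-h_a$ gives the matrix CUSUM [14], which is reset at the zeros of $g_t(l)$ in [19]. We do not use the error bound of [12], whose range of validity is discussed in [19].

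Several ideas in the proofs have precedents. The truncated change of measure is Lai's [6]. Imitation of a pattern by noise over an exponentially long window is the basic effect in frame synchronization [1]. Maximal leakage is used to bound probabilities of adaptively selected events in [2]. The optimal plan of Theorem 3, which acts only at a saturated state and on extreme observations, resembles the automata of Hellman and Cover [4]. Its optimality proof uses a reflected multiplier of the kind known from consumption problems with borrowing constraints [3].

### C. Statistical Properties

All asymptotic statements refer to $\beta\to0$ and are uniform in $\gamma\ge1$ and $1\le H\le\infty$, unless a regime is specified.

**Theorem 1:** For all sufficiently small $\beta$, algorithm (9)–(11) belongs to $\mathcal K(\gamma,\beta,H)$, and

$$\bar\tau^*_l\le(\eta+o(1))D_l,\qquad l=1,\dots,K-1,$$

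uniformly in $\eta\in[1,2]$ and in the plans. If $H=\infty$, then $u_t(l,j)\le\beta$ for every history. If $H<\infty$, the same conclusions hold with $\eta=1$ for the algorithm without coins, provided that $D_l$ is replaced by $\max(a_l,b_l)$, also in the definition of $k$.

*Proof of Theorem 1:* See Appendix II.

For $H=\infty$, the isolation guarantee thus needs no assumption on the pre-change data. The next theorem shows that no scheme is faster to first order.

**Theorem 2:** For every $\varepsilon>0$ there is $\beta_0>0$ such that, for all $\beta\le\beta_0$, $\gamma\ge1$ and $1\le H\le\infty$, every scheme in $\mathcal K(\gamma,\beta,H)$ satisfies

$$\bar\tau_l\ge(1-\varepsilon)D_l,\qquad l=1,\dots,K-1.$$

*Proof of Theorem 2:* See Appendix III.

Letting $\eta\to1$ in Theorem 1 gives the main result.

**Corollary 1:** As $\beta\to0$, uniformly in $\gamma$ and $H$,

$$\inf_{\mathcal K(\gamma,\beta,H)}\bar\tau_l\ \sim\ \inf_{\mathcal K(\gamma,\beta,H)}\bar\tau^*_l\ \sim\ D_l,$$

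and one restart scheme attains this for all $l$ simultaneously.

Table I lists some special cases. They follow from (7) and $\log\beta^{-1}=o(T_l)$. Maximizing the first row over $l$ gives (1).

TABLE I
THE OPTIMAL DELAY IN SEVERAL REGIMES

| Regime | Optimal delay, to first order |
|---|---|
| $H=1$, $\gamma\ge\beta^{-1}$ | $\max\{\log\gamma/\rho_{l,0},\ \log\beta^{-1}/\min_{j\in J_l}\rho_{l,j}\}$ |
| $H=\gamma$ | $\log\gamma/\rho_{l,0}+\log\beta^{-1}/\rho_l$ |
| $\log^+(H/\gamma)=o(T_l)$ | $\max\{\log\gamma/\rho_{l,0},\ \log H/\rho_{l,0}+\log\beta^{-1}/\rho_l\}$ |
| $H=\infty$ | $\log\gamma/\rho_{l,0}+T_l(\beta)$ |

In the first three rows the coins are unnecessary, and the $(K-1)^2$ recursions (9), (10) are asymptotically optimal by themselves. By the last row and (6), the worst-past error probability (3) of any rule decreases at most polynomially in its delay.

It remains to compute $T_l$ and the plans. For $K=3$ write $J_l=\{j\}$, $Z_n=Z_n(l,j)$ and $S_n=S_n(l,j)$. Define

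$$\sigma_+=\inf\{n\ge1:S_n>0\},\qquad S_+=S_{\sigma_+},\qquad\omega=P_j(\sigma_+=\infty)=E_l(1-e^{-S_+}).$$

By the classical ladder identities [17, Ch. VIII],

$$\mathcal L:=\frac{\omega}{E_l\sigma_+}=\exp\Big\{-\sum_{n\ge1}\frac{P_j(S_n>0)+P_l(S_n\le0)}{n}\Big\}>0.$$

This is Lorden's $\mathcal L$-number [9].

**Theorem 3:**

a) Let $K=3$ and $\beta<(1-\omega)/\omega$. Choose $z>0$ and $\vartheta\in[0,1]$ so that $\chi(x)=1\{x>z\}+\vartheta1\{x=z\}$ satisfies $E_l[e^{-S_+}\chi(S_+)]=\beta\omega$. Then

$$T_l(\beta)=\frac{E_l\sigma_+}{E_l\chi(S_+)}.\tag{12}$$

For every $m$, the first $m$ terms of

$$\psi_n=\chi(Z_n-d_{n-1}),\qquad d_n=(d_{n-1}-Z_n)^+,\qquad d_0=0,\tag{13}$$

form a plan of level $\beta$ and value at least $m/T_l$.

b) If $K=3$ and $\Lambda=\operatorname{ess\,sup}p_l/p_j<\infty$, then $T_l\sim1/(\mathcal L\Lambda\beta)$.

c) Let $P_l=\mathcal N(\theta_l,I)$ for all $l$, and let $\mu_l$ be the distance from $\theta_l$ to the convex hull of $\{\theta_j:j\in J_l\}$. For every $K\ge3$, as $\beta\to0$,

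$$T_l\asymp\beta^{-1}e^{-\mu_l\sqrt{2\log\beta^{-1}}},$$

where $\asymp$ means equality up to constant factors. For $K=3$,

$$T_l\sim\frac{1}{\mathcal L\beta}\exp\Big\{\frac{\mu_l^2}2-\mu_l\sqrt{2\log\beta^{-1}}\Big\}.\tag{14}$$

*Proof of Theorem 3:* See Appendix IV.

For $K=3$, algorithm (9)–(11) with the plans (13) is therefore recursive and asymptotically optimal in every regime. For $K\ge4$ and any fixed $\eta>1$, Appendix I gives plans that need only $O(K)$ recursive statistics and a buffer whose length does not depend on $\gamma$, $\beta$ or $H$.

### D. Example

Take the first Gaussian configuration of [12]. It reduces to scalar observations of unit variance with means $\theta_0=0$, $\theta_1=1$, $\theta_2=3$.

For the algorithm of [12], the left side of (3) with $l=1$, $j=2$ is at least $\Phi(-1)>0.15$, whatever positive thresholds are used. Here $\Phi$ is the standard normal distribution function. To see this, note that observations close to $2$ make both CUSUM statistics arbitrarily large while keeping their difference near zero. One more observation puts $g_t(1)-g_t(2)$ just below the isolation threshold. If a change of type 2 starts now, the threshold is crossed at the next step with probability arbitrarily close to $P_2(X_1<2)=\Phi(-1)$.

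For $\gamma=\beta^{-1}$, Corollary 1 and (14) give Table II, with $\mathcal L\approx0.64$.

TABLE II
FIRST-ORDER OPTIMAL DELAYS IN THE EXAMPLE

| | $H=1$ | $H=\gamma$ | $H=\infty$ |
|---|---|---|---|
| $l=1$ | $2\log\gamma$ | $4\log\gamma$ | $\mathcal L^{-1}\gamma\,e^{2-2\sqrt{2\log\gamma}}$ |
| $l=2$ | $\frac12\log\gamma$ | $\frac{13}{18}\log\gamma$ | $\mathcal L^{-1}\gamma\,e^{2-2\sqrt{2\log\gamma}}$ |

The effect is not only asymptotic. Under (3), the conditional probability of announcing $l$ at the next step is a level-$\beta$ test based on one observation. Hence $P_l(\nu=l)\le R_l(\beta)E_lN$, and so

$$E_lN\ge\frac{1-(K-2)\beta}{R_l(\beta)}.$$

In this example $R_l(\beta)=\Phi(\Phi^{-1}(\beta)+2)$. For $\beta=10^{-6}$, every rule satisfying (3) needs more than 330 observations on average, whereas the isolation term in (1) is about 7.

## IV. CONCLUSION

For a finite family of known distributions with the stated exponential moments, (7) gives the first-order minimax delay of change diagnosis for every degree of dependence between the onset and the signal. Moderate dependence adds $\log H/\rho_{l,0}$ observations to the isolation term and is handled by a clipped CUSUM recursion. Unrestricted dependence makes the delay polynomial in $1/\beta$, in contrast with pure detection. We have not obtained higher-order terms, or a closed form of $T_l$ for more than two types of change.

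## APPENDIX I
## PROOF OF LEMMA 1

The constraints defining a plan are jointly linear in $(\psi,q)$. Hence $v_m$ is nondecreasing and concave, and $v_m(cq)\le cv_m(q)$ for $c\ge1$. An initial segment of a plan is a plan of the same level. So is its tail when the initial observations are fixed. Therefore $v_{m+m'}\le v_m+v_{m'}$, and

$$1/T_l=\inf_n v_n(\beta)/n=\lim_n v_n(\beta)/n.\tag{15}$$

This gives the left inequality in (5).

For the right one, let $\psi$ be a plan of length $m$ and level $\beta$, and let $k$ be any positive integer. Divide time into periods of $k$ guard steps and $m$ active steps. Let $G_r(j)$ be the sum of $Z_t(l,j)$ over the guard of period $r$. Set $W_r=1$ if

$$G_{r-s+1}(j)+\dots+G_r(j)\ge sk\rho_l/2\quad\text{for all }1\le s\le r,\ j\in J_l,$$

and $W_r=0$ otherwise. Use $W_r\psi$ on the active observations of period $r$, and zero on the guard.

Fix a history whose next step lies in period $r$, and let the future have law $P_j$, $j\in J_l$. The rest of period $r$ contributes at most $\beta$ to the expected sum. Since $E_je^{Z_t(l,j)}=1$, Markov's inequality shows that $W_{r+s}=1$ has conditional probability at most $e^{-sk\rho_l/2}$. So period $r+s$ contributes at most $\beta e^{-sk\rho_l/2}$. After multiplication by $1-e^{-k\rho_l/2}$, every initial segment of this sequence is a plan of level $\beta$.

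Each complete period contributes to the value at least $e_k$ times the value of $\psi$, where

$$e_k=(1-e^{-k\rho_l/2})\,P_l\big(S_n(l,j)\ge n\rho_l/2\ \text{ for all }n\ge k,\ j\in J_l\big).$$

By the strong law, $e_k\to1$. By (15), $1/T_l\ge e_kv_m(\beta)/(m+k)$. This proves (5) with $\kappa_m=\inf_k(m+k)/(me_k)$, which is finite and tends to one.

The middle inequalities in (6) are (5) with $m=1$. The constant test gives $R_l\ge\beta$. For any level-$\beta$ test and $j\in J_l$,

$$E_l\psi_1\le P_l\big(e^{Z_1(l,j)}>\beta^{-1/2}\big)+\beta^{-1/2}E_j\psi_1\le C\beta^\alpha$$

by the exponential moment condition. This proves (6). ∎

*Remark:* We have $W_r=1$ exactly when all the statistics $C_r(j)=(C_{r-1}(j)+k\rho_l/2-G_r(j))^+$, $C_0(j)=0$, vanish. Given $\eta>1$, fix $k$ and then $m$ so that $e_km/(m+k)>1/\eta$, and take $\psi$ nearly optimal. The construction then has value at least $n/(\eta T_l)$ for all large lengths $n$, uniformly in $\beta$. It uses $O(K)$ recursive statistics and a buffer of $m$ observations.

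## APPENDIX II
## PROOF OF THEOREM 1

*Step 1: The coins.* Fix $l$ and $0<\varepsilon<1/2$, and omit the index $l$ from $a,b,T,D$. Let $\ell=k+k^2$ be the length of a period. Note that $k^3=o(D)$.

Under $P_l$ a period is open for $l$ with probability $1-o(1)$. By (5), for small $\beta$ every tail of the plan $c_l\psi^l$ has value at most $2c_lk^2/T\le2/k$. By Bonferroni's inequality, an open period contains a head of type $l$ with probability at least

$$E_l\sum_ic_l\psi^l_i-E_l\sum_{i<i'}c_l^2\psi^l_i\psi^l_{i'}\ \ge\ \Big(1-\frac2k\Big)\frac{c_lk^2}{\eta T}.$$

Hence, for small $\beta$, the probability $p$ that a complete period contains such a head satisfies

$$\ell/p\le\tilde T:=(1+\varepsilon)\eta\max(T,k^3).$$

*Step 2: The delay.* Fix any state of the algorithm just before the change, and call that time $0$. Let $N$ be the time of the next alarm. Since only $N$ matters, we continue the recursions and coins without restarts. Put

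$$n^*=\big\lceil\max\{a,\min(b,a+\tilde T\log\varepsilon^{-1})\}+2\varepsilon D\big\rceil.$$

By (8), $n^*=O(D)$ for fixed $\varepsilon$. By the strong law, the event

$$\mathcal G=\{|S_n(l,j)-n\rho_{l,j}|\le\varepsilon\rho_lD/6\ \text{ for all }n\le n^*,\ j\ne l\}$$

has probability $1-o(1)$. On $\mathcal G$ we have $g_n(l)\ge S_n(l,0)\ge h_d$ for $a+\varepsilon D\le n\le n^*$.

If $H<\infty$, let $s_0=\lceil h_a/\rho_{l,0}\rceil$. Iterating (10) from $y_{s_0}\ge0$ gives, for $n>s_0$,

$$y_n(l,j)\ge\min\Big\{S_n(l,j)-S_{s_0}(l,j),\ \min_{s_0<s\le n}\big[g_s(l)-h_a+S_n(l,j)-S_s(l,j)\big]\Big\}.$$

On $\mathcal G$, for $n\le n^*$, the right side is at least $(n-s_0)\rho_l-\varepsilon\rho_lD/2$. Since $k=o(D)$, it follows that $y_n(l,j)\ge h_i$ for all $j\in J_l$ and $b+\varepsilon D\le n\le n^*$.

Count the periods that begin after time $\lceil a+\varepsilon D\rceil$, up to the first one containing a head of type $l$. Their number is geometric with parameter $p$, so on an enlarged probability space it is at most $1+\xi/p$. Thus such a head occurs by time $a+\varepsilon D+1+2\ell+\tilde T\xi$. For small $\beta$ we have $1+2\ell\le\varepsilon D$. Put

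$$\zeta=\max\{a,\min(b,a+\tilde T\xi)\}+2\varepsilon D.$$

We have shown that $N\le\zeta$ on $\mathcal G\cap\{\zeta\le n^*\}$. Consequently,

$$P_l(N>n^*)\le\varepsilon+o(1),\qquad E_l\min(N,n^*)\le F(a,b,\tilde T)+2\varepsilon D+o(D).$$

These bounds hold from every state, so they can be applied on successive intervals of length $n^*$. Since $F(a,b,\tilde T)\le(1+\varepsilon)\eta(D+k^3)$, we get

$$\bar\tau_l^*\le\frac{(1+\varepsilon)\eta+2\varepsilon+o(1)}{1-\varepsilon-o(1)}\,D.$$

As $\varepsilon$ is arbitrary, the delay bound follows. In particular, $\bar\tau^*_j\le3D_j$ for all $j$ when $\beta$ is small.

*Step 3: False alarms.* The statistic $g_t(l)$ is dominated by the CUSUM that is never restarted. Under $\mathbf P_0$ the latter has the law of $\max_{0\le s\le t}S_s(l,0)$. The maximal inequality for the martingale $e^{S_s(l,0)}$ gives

$$\mathbf P_0(g_t(l)\ge x)\le e^{-x},\qquad x\ge0.\tag{16}$$

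This holds both before and after a possible restart at $t$. Hence $\mathbf P_0(A_t=l)\le1/\gamma$ for every $t$.

*Step 4: False isolations.* Fix the history up to $t$, including a possible restart, and let the future have law $P_j$, $j\in J_l$. The expected time to the next alarm is at most $3D_j$.

The period containing $t+1$ produces a further head of type $l$ with probability at most $(1-1/k)\beta$. Each later period, given that it is reached, produces one with probability at most $e^{-k\rho_l/2}\beta$. The expected number of later periods reached is at most $3D_j$.

Next, (10) gives $e^{y_s(l,j)}\le1+e^{y_{s-1}(l,j)+Z_s(l,j)}$. So $e^{y_s(l,j)}-s$ is a supermartingale up to the next alarm. By optional stopping, the probability that $y(l,j)\ge h_i$ at that alarm is at most $e^{-h_i}(e^{y_t(l,j)}+3D_j)$. Since $y_t(l,j)\le(g_t(l)-h_a)^+$, we obtain

$$u_t(l,j)\le\beta\Big[1-\frac1k+3D_je^{-k\rho_l/2}+(1+3D_j)e^{-k}\Big]+f(g_t(l)),\tag{17}$$

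where $f(x)=1\{x>h_a\}\min\{1,e^{x-h_a-h_i}\}$. For $H=\infty$, $f\equiv0$. For $H<\infty$, the monotonicity of $f$ and (16) give

$$\mathbf E_0f(g_t(l))\le\int_0^\infty f(x)e^{-x}dx=(1+h_i)e^{-k}\beta/H.$$

Therefore, for every $\pi\in\Pi_H$,

$$\sum_t\mathbf E_0[\pi_tu_t(l,j)]\le\beta\Big[1-\frac1k+3D_je^{-k\rho_l/2}+(2+3D_j+h_i)e^{-k}\Big].\tag{18}$$

It remains to check that $h_i$ and all $D_j$ are bounded by a fixed power of $k$. Choose $l'$ with $D_{l'}\le k^4$. By (6) and (8), $\log\beta^{-1}$ and all $a_j$ are $O(k^4)$, and $\min(b_{l'},T_{l'})\le2k^4$. If $b_{l'}\le2k^4$, then all $b_j$ are $O(k^4)$. If $T_{l'}\le2k^4$, then all $T_j$ are $O(k^{4/\alpha})$ by (6). In either case (8) gives the required bound.

The brackets in (17) and (18) are thus at most one for small $\beta$.

Without coins, omit Step 1, take $\zeta=\max(a,b)+2\varepsilon D$ and $n^*=\lceil\zeta\rceil$ in Step 2, and drop the coin terms in Step 4. In this case all $D_j=\max(a_j,b_j)$ are $O(k^4)$. ∎

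## APPENDIX III
## PROOF OF THEOREM 2

It suffices to treat finite $H$. Indeed, $\mathcal K(\gamma,\beta,\infty)\subset\mathcal K(\gamma,\beta,H)$, and $D_l$ increases to its value at $H=\infty$ as $H\to\infty$.

Fix $l$ and omit it from $a,b,T,D$. Fix $0<\varepsilon<1/2$, and then $\delta>0$ such that $1/\delta$ is an integer and $5K\delta\le\varepsilon^2$. Write $Q_t(\cdot)=\mathbf P^l_{t+1}(\cdot\mid\mathcal F_t)$. For a bounded adapted sequence $f_t$ put

$$\langle f_t\rangle=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbf E_0f_t.$$

This functional is monotone and subadditive.

By the strong law there is $B$ such that, with $P_l$-probability at least $1-\delta$,

$$S_n(l,j)+Z_{n+1}(l,j')^+\le(1+\varepsilon)n\rho_{l,j}+B\quad\text{for all }n\ge0,\ j\ne l,\ j'\in J_l.\tag{19}$$

Apply this to the observations after time $t$. The kernels of the scheme cancel in likelihood ratios, so for every $E\in\mathcal F_{t+n}$,

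$$Q_t(E)\le\delta+e^{B+(1+\varepsilon)n\rho_{l,0}}\,\mathbf P_0(E\mid\mathcal F_t).\tag{20}$$

Define

$$n_0=\Big\lfloor\frac{(1-\varepsilon)\log\gamma}{\rho_{l,0}}\Big\rfloor,\qquad n_1=\Big\lfloor\frac{(1-\varepsilon)\log H}{\rho_{l,0}}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{(1-\varepsilon)\log\beta^{-1}}{\rho_l}\Big\rfloor,$$

except that $n_0=0$ if $\gamma<B_1$ and $n_1=0$ if $H<B_1$. The large constant $B_1$ depends only on $\varepsilon$, $\delta$ and the model.

The key step is the following lemma. It converts a bound against onsets that can wait under $\mathbf P_0$ into a bound along typical post-change trajectories.

**Lemma 2:** Let $w_t\in[0,1]$ be adapted. Suppose that $\mathbf E_0w_\sigma\le\beta$ for every stopping time $\sigma$ whose values lie in a set of $H$ consecutive integers. Then there is an adapted sequence $q_t$, with values in a finite subset of $[0,2\beta/\delta]$, such that

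$$\langle q_t\rangle\le(1+4\delta)\beta,\qquad\Big\langle Q_t\Big(\max_{0\le s\le n_1}w_{t+s}>q_t\Big)\Big\rangle\le4\delta.$$

*Proof:* Let $w_t^*=\max_{0\le s\le n_1}w_{t+s}$ and $\Gamma=\{0,\delta\beta,2\delta\beta,\dots,\beta/\delta\}$. Let $r_t$ be the largest $x\in\Gamma$ with $Q_t(w^*_t\ge x)\ge2\delta$, and put $q_t=r_t+\delta\beta$. Then

$$Q_t(w_t^*>q_t)\le2\delta+1\{r_t=\beta/\delta\}\le2\delta+\delta r_t/\beta.$$

So it is enough to prove $\langle r_t\rangle\le(1+3\delta)\beta$. If $n_1=0$, this follows from $r_t\le w_t$.

Otherwise $H\ge B_1$. Fix $t$, and put $M=\lfloor H/(n_1+1)\rfloor$ and $t_i=t+i(n_1+1)$. By (20),

$$\mathbf P_0(w^*_{t_i}\ge r_{t_i}\mid\mathcal F_{t_i})\ge p:=\delta e^{-B}H^{-(1-\varepsilon^2)},\tag{21}$$

and the event in (21) belongs to $\mathcal F_{t_{i+1}}$.

Let $L=\lceil p^{-1}\log\delta^{-1}\rceil$. Call $i\in\{0,\dots,M-1\}$ *late* if fewer than $L$ indices $i'$ with $i\le i'<M$ satisfy $r_{t_{i'}}=r_{t_i}$. On every trajectory at most $L|\Gamma|$ indices are late.

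Let $\sigma_i$ be the first $s\ge t_i$ with $w_s\ge r_{t_i}$, truncated at $t_M-1$. Its values lie in a set of $H$ consecutive integers. Each index $i'\ge i$ with $r_{t_{i'}}=r_{t_i}$ is recognized at time $t_{i'}$. By (21), it offers a conditional chance of at least $p$ of reaching the level $r_{t_i}$. Hence

$$\mathbf P_0(i\text{ is not late},\ w_{\sigma_i}<r_{t_i}\mid\mathcal F_{t_i})\le(1-p)^L\le\delta,$$

and therefore

$$\beta\ge\mathbf E_0w_{\sigma_i}\ge(1-\delta)\mathbf E_0r_{t_i}-(\beta/\delta)\,\mathbf P_0(i\text{ is late}).$$

Averaging over $i$ gives

$$\frac{1-\delta}M\sum_{i<M}\mathbf E_0r_{t_i}\le\beta\Big(1+\frac{L|\Gamma|}{\delta M}\Big)\le(1+\delta)\beta.$$

The last inequality holds for large $B_1$, because $|\Gamma|=1+\delta^{-2}$ and $L/M=O(H^{-\varepsilon^2}\log H)$. Averaging over $t$ and using $(1+\delta)/(1-\delta)\le1+3\delta$ completes the proof. ∎

Each sequence $u_t(l,j)$, $j\in J_l$, satisfies the hypothesis of Lemma 2, since $\pi_t=1\{\sigma=t\}$ belongs to $\Pi_H$. We now bound the probability of an alarm in three ranges of time. Throughout, $\beta$ is small in a way that depends only on $\varepsilon$, $\delta$ and the model.

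*Step 1: Wrong alarms and alarms in the first $n_0$ steps.* By (2) with a nonrandom onset,

$$\langle Q_t(\nu_{t+1}\in J_l)\rangle\le K\beta\le\delta.\tag{22}$$

By (20) and the false alarm constraint, for large $B_1$,

$$\langle Q_t(N_{t+1}\le t+n_0,\ \nu_{t+1}=l)\rangle\le\delta+e^B\gamma^{1-\varepsilon^2}n_0/\gamma\le2\delta.\tag{23}$$

*Step 2: Alarms between $n_0$ and $n_1$.* Apply Lemma 2 to each $u_t(l,j)$, obtaining a vector $q_t=(q_t(j))_{j\in J_l}$. For fixed $t$, set $U=N_{t+1}-t$ if $\nu_{t+1}=l$ and

$$u_{t+s}(l,j)\le q_t(j)\quad\text{for all }j\in J_l,\ 0\le s<N_{t+1}-t.$$

Otherwise set $U=\infty$. By Lemma 2,

$$\langle Q_t(N_{t+1}\le t+n_1,\ \nu_{t+1}=l,\ U=\infty)\rangle\le4(K-2)\delta.\tag{24}$$

Fix $m$ with $\kappa_m\le1+\varepsilon$, and fix a history up to time $t+s$. Let $\psi_i(x_1,\dots,x_i)$ be the probability, over the randomization of the scheme, that $U=s+i$ when the next observations are $x_1,\dots,x_i$. This function does not depend on the law of the observations.

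For $s'\ge0$, the event $\{s+s'<U<\infty\}$ requires both $u_{t+s+s'}(l,j)\le q_t(j)$ and $\nu_{t+s+s'+1}=l$. If the observations after $t+s+s'$ have law $P_j$, its probability given $\mathcal F_{t+s+s'}$ is therefore at most $q_t(j)$. Thus $\psi_1,\dots,\psi_m$ is a plan of level $q_t$, and

$$Q_t(s<U\le s+m\mid\mathcal F_{t+s})\le v_m(q_t).$$

Since $\{U>s\}\in\mathcal F_{t+s}$, iteration gives, for every integer $r\ge1$,

$$Q_t(n_0<U\le n_0+rm)\le1-\big[(1-v_m(q_t))^+\big]^r.\tag{25}$$

The right side is a nondecreasing concave function of $q_t$, and $\langle q_t(j)\rangle<(1+\varepsilon)\beta$ for every $j$. By Jensen's inequality, when averaging (25) we may replace $q_t$ by the constant level $(1+\varepsilon)\beta$.

By (5), $v_m((1+\varepsilon)\beta)\le(1+\varepsilon)^2m/T$. Put $T'=T/(1+\varepsilon)^3$. Since $T\to\infty$, for small $\beta$ we have $1-(1+\varepsilon)^2m/T\ge e^{-m/T'}$ and $m/T'\le\delta$. Taking $r=\lceil(n-n_0)/m\rceil$ when $n>n_0$, we obtain for all $n$

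$$\langle Q_t(n_0<U\le n)\rangle\le1-e^{-(n-n_0)^+/T'}+\delta.\tag{26}$$

*Step 3: Alarms between $n_1$ and $n_1+n_2$.* Choose $j\in J_l$ with $\rho_{l,j}=\rho_l$ if there is one. Otherwise $\rho_l=\rho_{l,0}$, and we choose any $j\in J_l$. Define

$$w_t=\frac1{n_2}\sum_{s=0}^{n_2-1}\mathbf E_0[u_{t+s}(l,j)\mid\mathcal F_t],\qquad \mathcal E_t=\{N_{t+1}\le t+n_2,\ \nu_{t+1}=l\}.$$

If $\sigma$ is a stopping time as in Lemma 2, then so is $\sigma+s$. Hence $w_t$ satisfies the hypothesis of that lemma. We claim that

$$Q_t(\mathcal E_t)\le\delta+e^B\beta^{-(1-\varepsilon^2)}n_2w_t.\tag{27}$$

Suppose first that $\rho_{l,j}=\rho_l$. On the event (19), the likelihood ratio of $\mathbf P^l_{t+1}$ to $\mathbf P^j_{t+1}$ on $\mathcal F_{t+n_2}$ is at most $e^B\beta^{-(1-\varepsilon^2)}$. Also $\mathbf P^j_{t+1}(\mathcal E_t\mid\mathcal F_t)\le u_t(l,j)\le n_2w_t$. This gives (27).

Suppose next that $\rho_l=\rho_{l,0}$. Cover $\mathcal E_t$ by the events $\{A_{t+s+1}=l\}$, $0\le s<n_2$. On $\mathcal F_{t+s+1}$, the log-likelihood ratio of $\mathbf P^l_{t+1}$ to $\mathbf P^j_{t+s+1}$ is

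$$\sum_{i=1}^sZ_{t+i}(l,0)+Z_{t+s+1}(l,j).$$

On the event (19) this is at most $B+(1-\varepsilon^2)\log\beta^{-1}$. Moreover,

$$\mathbf P^j_{t+s+1}(A_{t+s+1}=l\mid\mathcal F_t)\le\mathbf E_0[u_{t+s}(l,j)\mid\mathcal F_t].$$

Summing over $s$ gives (27) again.

By Lemma 2, $\langle Q_t(w_{t+n_1}>2\beta/\delta)\rangle\le4\delta$. When $w_{t+n_1}\le2\beta/\delta$, (27) gives $Q_{t+n_1}(\mathcal E_{t+n_1})\le2\delta$ for small $\beta$. Since $Q_t(\cdot\mid\mathcal F_{t+n_1})=Q_{t+n_1}$,

$$\langle Q_t(t+n_1<N_{t+1}\le t+n_1+n_2,\ \nu_{t+1}=l)\rangle\le\langle Q_t(\mathcal E_{t+n_1})\rangle\le6\delta.\tag{28}$$

*Step 4: Summation.* For $0\le n\le\max(n_0,n_1+n_2)$, the events in (22)–(24), (26) and (28) cover $\{N_{t+1}-t\le n\}$. Their error terms add up to $(4K+2)\delta\le\varepsilon^2$. Hence

$$\langle Q_t(N_{t+1}-t\le n)\rangle\le1-e^{-(n-n_0)^+/T'}+\varepsilon^2.\tag{29}$$

Let $x^*=\min\{\max(n_0,n_1+n_2),\ n_0+T'\log\varepsilon^{-1}\}$. For $n\le x^*$ the exponential in (29) is at least $\varepsilon$. For every $t$,

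$$\bar\tau_l\ge\sum_{0\le n\le x^*}\big[1-\mathbf E_0Q_t(N_{t+1}-t\le n)\big].$$

Averaging over $t$ and using (29), we get

$$\bar\tau_l\ge(1-\varepsilon)\int_0^{x^*}e^{-(x-n_0)^+/T'}dx\ge(1-\varepsilon)^2F(n_0,n_1+n_2,T').$$

Finally, $n_0\ge(1-\varepsilon)a-C$, $n_1+n_2\ge(1-\varepsilon)b-C$ and $T'\ge(1-\varepsilon)^3T$, with $C$ independent of $\gamma,\beta,H$. Subtracting $C$ from the first two arguments of $F$ lowers it by $C$. Thus

$$\bar\tau_l\ge(1-\varepsilon)^5D-C.$$

Since $D\to\infty$ uniformly and $\varepsilon$ is arbitrary, the theorem follows. ∎

## APPENDIX IV
## PROOF OF THEOREM 3

*a)* Put

$$\Delta_n=Z_n-d_{n-1}=S_n-\max_{0\le s<n}S_s.$$

This is positive exactly at the strict ascending ladder epochs, where it equals the ladder increment. By the renewal–reward theorem, for bounded measurable $f$ vanishing on $(-\infty,0]$,

$$\frac1m\sum_{n=1}^mE_lf(\Delta_n)\to\frac{E_lf(S_+)}{E_l\sigma_+}.\tag{30}$$

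We first check the level of (13). The future $\Delta_n$ are nonincreasing functions of the current value of $d$, and $\chi$ is nondecreasing. So the expected future sum under $P_j$ is largest when $d=0$. There it equals

$$\sum_{r\ge0}(1-\omega)^rE_j[\chi(S_+);\sigma_+<\infty]=\omega^{-1}E_l[e^{-S_+}\chi(S_+)]=\beta.$$

Let $\lambda=E_l\chi(S_+)/E_l\sigma_+$. The variable $d_n$ has the law of $\max_{0\le s\le n}(-S_s)$, so $E_l\psi_n$ is nonincreasing. By (30) its limit is $\lambda$. Hence the first $m$ terms of (13) have value at least $m\lambda$, and $1/T_l\ge\lambda$.

For the converse, let $\psi'$ be any plan of length $m$ and level $\beta$. Put

$$r_n=E_j\Big[\sum_{i>n}\psi'_i\ \Big|\ X_1,\dots,X_n\Big]\in[0,\beta],\qquad Y_n=e^{z+d_n},\qquad\tilde Y_n=Y_{n-1}e^{-Z_n}=e^{z-\Delta_n}.$$

Then $Y_n=\max(\tilde Y_n,e^z)$, and these variables are integrable under $P_l$. A change of measure in one step gives $E_l[Y_{n-1}r_{n-1}]=E_l[\tilde Y_n(\psi_n'+r_n)]$. Consequently,

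$$E_l\psi'_n=E_l[Y_{n-1}r_{n-1}]-E_l[Y_nr_n]+E_l\big[\psi'_n(1-\tilde Y_n)+r_n(Y_n-\tilde Y_n)\big].$$

The expression in the last bracket is at most $f(\Delta_n)$, where

$$f(x)=\chi(x)(1-e^{z-x})+\beta e^z(1-e^{-x})^+.$$

Summing over $n$ gives $v_m(\beta)\le\beta e^z+\sum_{n\le m}E_lf(\Delta_n)$. By the choice of $\chi$,

$$E_lf(S_+)=E_l\chi(S_+)-e^z\beta\omega+\beta e^z\omega=E_l\chi(S_+).$$

Now (15) and (30) give $1/T_l\le\lambda$, which proves (12).

*b)* We have $S_+\le Z_{\sigma_+}$, and $S_+=Z_1$ when $Z_1>0$. So $S_+$ has essential supremum $\log\Lambda$, and $z\to\log\Lambda$ as $\beta\to0$. Hence $E_l\chi(S_+)\sim\Lambda\beta\omega$, and (12) gives the claim.

*c)* Let $\bar\theta=\sum_{j\in J_l}\varpi_j\theta_j$ be the point of the convex hull nearest to $\theta_l$. By the normal tail asymptotics,

$$\Psi(x):=\Phi(\Phi^{-1}(x)+\mu_l)\sim x\exp\{\mu_l\sqrt{2\log x^{-1}}-\mu_l^2/2\},\qquad x\to0.$$

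Since $(\theta_j-\bar\theta)^T(\theta_l-\bar\theta)\le0$ for $j\in J_l$, a half-space test with normal $\theta_l-\bar\theta$ gives $R_l(\beta)\ge\Psi(\beta)$. If $\mu_l=0$, the constant test gives the same bound.

Conversely, $\sum_j\varpi_jp_j\ge\prod_jp_j^{\varpi_j}$, and the product is a constant $c>0$ times the density of $\mathcal N(\bar\theta,I)$. So every level-$\beta$ test has level at most $\beta/c$ under $\mathcal N(\bar\theta,I)$. The Neyman–Pearson lemma gives $R_l(\beta)\le\Psi(\beta/c)$ for $\beta<c$. The order of $T_l$ now follows from (6).

Finally, let $K=3$. Then $z\to\infty$ as $\beta\to0$, and

$$P_l(S_+>z)=\int_{[0,\infty)}P_l(Z_1>z+x)\,G(dx),\qquad G(\cdot)=\sum_{n\ge0}P_l(\sigma_+>n,\ -S_n\in\cdot).$$

The measure $G$ is finite and $G(\{0\})=1$. For every $x>0$ we have $P_l(Z_1>z+x)=o(P_l(Z_1>z))$. By dominated convergence, $P_l(S_+>z)\sim P_l(Z_1>z)$.

It follows that the excess over $z$ of either $S_+$ or $Z_1$, given that it is positive, tends to zero in probability. Therefore

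$$\beta\omega=E_l[e^{-S_+};S_+>z]\sim e^{-z}P_l(S_+>z)\sim E_l[e^{-Z_1};Z_1>z]=P_j(Z_1>z).$$

The first equivalence and (12) give $1/T_l\sim\mathcal L\beta e^z$. Under $P_j$ the variable $Z_1$ has law $\mathcal N(-\mu_l^2/2,\mu_l^2)$, so

$$z=\mu_l\sqrt{2\log\beta^{-1}}-\mu_l^2/2+o(1).$$

This proves (14). ∎
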